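# Learning Separable Context-Free Languages from Simple Text: The Price of Doing without Queries

Claude

*Autonomous unpublished manuscript*

In this paper I determine the cost of learning separable context-free grammars under the universal distribution **m** without membership queries and without shallowness. Suppose that each non-terminal has a bounded set of characteristic contexts or of characteristic expressions, easy to describe given a sentence that uses it. Suppose also that the language has weight at least $1/N$ under **m**, where $N$ bounds the grammar size and the length of the test sentences. Then the language can be PAC-learned to error $2/N$, from positive examples alone, in time $N^{O(r+1)}$. Here $r\le\log N$ is a Strahler number of the derivation trees. It is zero for deterministic automata and for substitutable languages, which are therefore learned in polynomial time. If pseudorandom functions with polynomial-size branching programs exist, the exponent must grow linearly with $r$. This holds even for unambiguous grammars in which every rule occurs in a sentence of at most three words, and which can be learned exactly in polynomial time with queries.

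## 1 Introduction

Suppose that a child often hears 'dogs bark' and 'Ann sleeps', but never 'dogs sleeps'. The missing string is hardly more complex than the other two. If speakers favour simple sentences, its absence eventually becomes good evidence that it is wrong. The child has obtained an answer without asking a question. How much of a grammar can be learned in this way?

Adriaans, 2001 proposed that natural languages are *shallow*: every construction has an example whose complexity is logarithmic in the size of the grammar. His EMILE algorithm samples such examples under **m** and tests substitutions with membership queries. His analysis assumes an unambiguous lexicon, and both a characteristic context and a characteristic expression for every non-terminal. He regarded shallowness as essential, argued that separability and queries could be dropped, and left a real PAC version open.

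Earlier results under **m** also restrict the complexity of the target. Li & Vitányi, 1991 learn simple reversible languages. Parekh & Honavar, 2001 learn automata of logarithmic Kolmogorov complexity. Their result for all automata, and that of Denis, 2001 for positive examples, use the model of Denis *et al.*, 1996, where the distribution is conditioned on a description of the target. Clark, 2006 learns unambiguous NTS languages from text under suitable distributions generated by the target grammar. With membership and equivalence queries one can learn c-deterministic grammars (Shirakawa & Yokomori, 1993) and congruential grammars (Clark, 2010).

In the present paper the target only decides which strings are grammatical. Informally, the conditions are these:

- The teacher draws sentences according to **m**, and the language has non-negligible weight. One simple sentence is enough.
- Each non-terminal can be recognised by a few contexts *or* by a few expressions.
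- These are simple *given a sentence that uses the non-terminal*. For instance, they may be parts of that sentence.

The grammar may be ambiguous, and its rules may occur only in long, incompressible sentences.

Theorem 1.1 says that such a grammar can be learned approximately, on sentences up to a given length, with an exponent proportional to a branching depth of its derivations that I call their rank. Theorem 1.2 says that, under a cryptographic assumption, no algorithm can improve this exponent by more than a constant factor, even on shallow grammars. For a pupil who cannot ask questions, the cost is thus governed by rank rather than by shallowness.

The test for rules comes from distributional learning, in particular from the combination of context types and expression types in Yoshinaka, 2012. The contribution of this paper is the bound on the complexity of the evidence that this test needs, together with the matching lower bound.

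## 2 The Algorithm: A Simple Example

The algorithm has four stages:

1. Collect the very frequent sentences. Their contexts and expressions name candidate types.
2. Collect the moderately frequent sentences. Their contexts and expressions serve as probes.
3. Listen until every grammatical combination of these parts has been heard.
4. Keep each rule that no combination refutes.

In the example above, stage 1 gives the types $A=(\_\ \textsf{bark})$, $B=(\textsf{dogs}\ \_)$ and $C=(\textsf{Ann}\ \_)$. The rule $\sigma\to AC$ is refuted, because $\textsf{dogs}$ fits $A$ and $\textsf{sleeps}$ fits $C$ while $\textsf{dogs sleeps}$ is never heard. The rule $\sigma\to AB$ survives if all its tested instances are heard.

Some wrong rules will survive too. We must show that they do little harm, also on complex sentences that the pupil has never met.

### 2.1 PAC-learning

Words are positive integers. An *expression* is a non-empty string of words. A *context* $c=(p,s)$ is a pair of possibly empty strings, and $c[u]=pus$. For the target language $L$, we say that $c$ *accepts* $u$ if $c[u]\in L$. If $c[u]$ belongs to a set $P$, we say that $c$ and $u$ are *from* $P$.

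Grammars are in Chomsky normal form, with start symbol $\sigma$. A grammar has *size at most $N$* if its words lie in $\{1,\dots,N\}$ and it has at most $N$ non-terminals and at most $N$ rules. Throughout, $N\ge2$ and logarithms are binary.

Let $K$ be prefix Kolmogorov complexity and put $\mathbf m(x)=2^{-K(x)}$. This function is enumerable from below and has total weight at most 1.

**Definition 1.1** *A teacher with normaliser $Z$, where $\mathbf m(L)\le Z\le1$, gives independent examples. Each $x\in L$ appears as a positive example with probability $\mathbf m(x)/Z$.*

For $Z=\mathbf m(L)$ we have *text*: all examples are positive. For *labelled examples*, arbitrary expressions are drawn in proportion to **m** and marked as positive or negative. Then $Z$ is an absolute constant. The pupil may abandon an example without reading all of it.

**Definition 1.2** *The error of a hypothesis $H$ up to length $n$ is*
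$$\operatorname{err}_n(H)=\mathbf m\{x:\ |x|\le n,\ x\in L(H)\mathbin{\triangle}L\}.$$

If a distribution $D$ is computed by a prefix-free program of length $k$, then $D(x)\le2^{k+O(1)}\mathbf m(x)$ (Li & Vitányi, 1997). A sufficiently small inverse polynomial error therefore gives small error under every distribution with a logarithmic description. This includes the uniform distribution on strings of length $n$, so memorising the sample is not enough.

## 3 Complexity bounds

For an integer $t\ge1$, call $x$ *$t$-simple* if $K(x)\le t$ and $|x|\le2^t$. A substring is specified by its source and two positions. Hence:

> (∗) A concatenation of $j$ substrings of $t$-simple strings is $O(jt)$-simple.

**Lemma 1** *Let $L$ have a grammar of size at most $N$, and let $Z\ge1/N$. In time $(2^tN)^{O(1)}$ the pupil can collect a set $P\subseteq L$ of at most $2^{t+1}$ sentences, each of length at most $2^t$, such that with probability at least $1-1/(3N)$:*

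- *$P$ contains every $t$-simple sentence of $L$;*
- *every $x\in P$ has $K(x)\le t+2+\log N$.*

Proof. Draw $M=3N\cdot4^{t+2}$ examples. Keep the positive ones of length at most $2^t$ whose relative frequency is at least $2^{-t-1}$.

The variances of all the relative frequencies sum to at most $1/M$. By Markov's inequality, with probability at least $1-1/(3N)$ each frequency is within $2^{-t-2}$ of its probability. A $t$-simple sentence has probability at least $2^{-t}$ and is then kept. A kept sentence has $\mathbf m(x)/Z\ge2^{-t-2}$. □

The next lemma takes the place of shallowness. It is an $\epsilon$-net argument (Haussler & Welzl, 1987). Levin, 2016 gives related bounds on the simplest element of a heavy set.

**Lemma 2** *There is a constant $a_0$ with the following property. Let $G_1,G_2$ have size at most $M$, where $M\ge2$, and let $n\le M$. If*
$$X=\{x\in L(G_1)\setminus L(G_2):|x|\le n\}$$
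*has $\mathbf m(X)>1/M$, then $X$ contains a string with $K(x)\le a_0\log M$.*

Proof. Let $U$ be the finite set of expressions of length at most $M$ over $\{1,\dots,M\}$. The family $\mathcal F$ of all sets $X$ of the stated form is computable from $M$, and $\log|\mathcal F|=M^{O(1)}$.

Let $i$ be the integer with $i<2M\,\mathbf m(U)\le i+1$. Enumerate **m** from below until the approximation $m'$ satisfies $m'(U)>i/(2M)$. This $m'$ is computable from $M$ and $i$, and it misses less than $1/(2M)$ of the weight of $U$. So $\mathbf m(X)>1/M$ implies $m'(X)>1/(2M)$.

Consider the sets in $\mathcal F$ of $m'$-weight above $1/(2M)$. In any non-empty collection of them, by averaging, some string lies in at least a fraction $1/(2M)$. Choose the first such string, discard the sets containing it, and repeat. No sets remain after $2M\ln|\mathcal F|+1$ steps. Each chosen string is determined by $M$, $i$ and its step number, which take $O(\log M)$ bits. □

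## 4 A syntactic learning algorithm

### 4.1 Semantics for context-free grammars

An *interpretation* of a grammar for $L$ assigns to each non-terminal $A$ a set $\bar A$ of expressions such that:

- $\bar\sigma=L$;
- $a\in\bar A$ for each rule $A\to a$;
- $\bar B\bar C\subseteq\bar A$ for each rule $A\to BC$.

The standard interpretation is $\bar A=L(A)$, the set of expressions derived from $A$. Allowing others follows Kanazawa & Yoshinaka, 2017. Induction on derivations gives two facts. First, $L(A)\subseteq\bar A$. Second, replacing the yield of an $A$-node in the derivation of a sentence by a member of $\bar A$ gives another sentence.

**Definition 1.3** *A* c-separator *for $A$ is a non-empty set of contexts such that $\bar A$ consists exactly of the expressions accepted by all of them. An* e-separator *for $A$ is a non-empty subset of $\bar A$ such that any context accepting all its members accepts all of $\bar A$.*

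These are versions of Adriaans' sets of characteristic contexts and characteristic expressions.

### 4.2 Additional constraints and definitions

A *marked* grammar has each non-terminal marked c or e, with $\sigma$ marked c. We regard the non-terminals that produce single words as the leaves of a derivation tree.

The *Strahler number* of a leaf is 0. A node with one child inherits its number. A node whose two children have numbers $i,j$ has number $\max(i,j)$ if $i\ne j$, and $i+1$ if $i=j$ (see Esparza *et al.*, 2014).

**Definition 1.4** *Cut the edge above every node marked c in a derivation tree. The* rank *of the derivation is the largest Strahler number of the resulting pieces.*

A tree with Strahler number $r$ has at least $2^r$ leaves. So a sentence of length at most $n$ has only derivations of rank at most $\log n$.

**Definition 1.5** *A grammar is* $(b,r)$-separable *for the bounds $N,n$ if it has an interpretation and a marking with the following property. Every sentence $w$ of length at most $n$ has a derivation of rank at most $r$ in which each non-terminal has a separator of its marked kind such that:*

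- *the separator has at most $b$ members;*
- *each member $z$ has length at most $N^b$ and satisfies $K(z\mid w)\le b\log N$.*

We can now state the central theorem.

**Theorem 1.1** *For every $b$ there are a constant $C$ and an algorithm with the following property. Let $n\le N$ and $0\le r\le\log n$. Let $G$ have size at most $N$ and be $(b,r)$-separable for $N,n$. Let the teacher for $L=L(G)$ have $Z\ge1/N$.*

*Given $N$ and $r$, the algorithm uses only positive examples, runs in time $N^{C(r+1)}$, and outputs a context-free grammar $H$ of size at most $N^C$. With probability at least $1-1/N$, we have $\operatorname{err}_n(H)\le2/N$.*

We need one more construction. For a marked grammar $G$, the *levelled grammar* $G^{(r)}$ has non-terminals $(A,j)$ for $0\le j\le r$, and start symbol $(\sigma,r)$. Lexical rules are available at all levels. A binary rule used at level $j$ gives levels to its children as follows:

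- A child marked c gets level $r$.
- If exactly one child is marked e, it gets level $j$.
- If both are marked e, we require $j\ge1$. They get levels $j$ and $j-1$, in either order.

Every derivation of rank at most $r$ lifts to $G^{(r)}$. Work downwards and keep each level at least the Strahler number of the node in its piece. Of two children marked e, give level $j-1$ to one whose number is smallest.

### 4.3 The algorithm

Put $\ell=\lceil\log N\rceil$ and
$$t_1=a_1\ell,\qquad t_2=a_2(r+1)\ell,\qquad t_3=a_3(r+1)\ell .$$
The integers $a_1\le a_2\le a_3$ depend only on $b$. They are chosen sufficiently large, in this order.

```
Routine: Listen
Output:  sets of sentences P1, P2, P3
:begin
  apply Lemma 1 with t1, with t2 and with t3
:end
```

A *c-type* is a non-empty set of at most $b$ contexts from $P_1$. We always include the set containing just the empty context, and use it as the start symbol. An *e-type* is a non-empty set of at most $b$ expressions from $P_1$. Each type $T$ has probes:

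| | probe contexts | probe expressions |
|---|---|---|
| c-type | the members of $T$ | the expressions from $P_2$ accepted by all members of $T$ |
| e-type | the contexts from $P_2$ accepting all members of $T$ | the members of $T$ |

The algorithm decides acceptance by looking the string up in $P_3$.

```
Routine: Create rules
Input:   P1, P2, P3
Output:  a grammar H
:begin
  let the non-terminals of H0 be the types, marked by their kind
  for all types T and words a <= N do
    if every probe context of T accepts a
    then insert T -> a into H0
  od
  for all types T, T1, T2 do
    if every probe context of T accepts uv
       for all probe expressions u of T1 and v of T2
    then insert T -> T1 T2 into H0
  od
  output the levelled grammar H of H0, with levels 0,...,r
:end
```

There are $N^{O(1)}$ types, so $H$ has size at most some $M'=N^{O(1)}$, with $M'\ge N$. The exponent of $M'$ depends only on $a_1$ and $b$. The running time is polynomial in $2^{t_3}$, and hence is $N^{O(r+1)}$.

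With probability at least $1-1/N$ all three applications of Lemma 1 succeed. Assume this from now on. Each string that is looked up consists of at most four pieces, each a word or a substring of a sentence in $P_1\cup P_2$. By Lemma 1 and (∗) it is $t_3$-simple if $a_3$ is large enough. So every lookup decides membership in $L$ correctly.

Theorem 1.1 follows from the next two lemmas.

**Lemma 3** *The sentences of length at most $n$ in $L\setminus L(H)$ have weight at most $1/N$.*

Proof. For each $w\in L$ with $|w|\le n$ and $K(w)\le3a_0\log N$, choose a derivation as in Definition 1.5. Let $G'$ be the restriction of $G$ to $\sigma$ and the non-terminals in these derivations.

The grammar $G'^{(r)}$ generates all these sentences, and its size is at most $2(r+1)N\le N^3$. By Lemma 2 with $M=N^3$, the sentences of length at most $n$ that it misses have weight at most $N^{-3}$. It remains to show that $L(G'^{(r)})\subseteq L(H)$.

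Let $T_\sigma$ be the start type. For any other non-terminal $A$ of $G'$, take one of the chosen sentences $w=c_0[u]$ in which $A$ yields $u$. Let $T_A$ be the separator given by Definition 1.5. Each of its members has length at most $N^b$ and complexity at most $K(w)+b\log N+O(1)=O(\ell)$.

If such a member is a context $c$, then $c[u]\in L$. If it is an expression $e$, then $c_0[e]\in L$. For large enough $a_1$ these sentences are $t_1$-simple and lie in $P_1$. So $T_A$ is a type.

By Definition 1.3, every probe expression of $T_A$ lies in $\bar A$, and every probe context of $T_A$ accepts all of $\bar A$. Since $\bar B\bar C\subseteq\bar A$ for each rule $A\to BC$ of $G'$, the rule $T_A\to T_BT_C$ is inserted. The same holds for lexical rules. The map $A\mapsto T_A$ also preserves marks, so it takes derivations of $G'^{(r)}$ to derivations of $H$. □

For the other direction we trace an error back to a rule, as in Shapiro, 1983. The order of the substitutions matters, because the evidence against the rule must stay simple.

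**Lemma 4** *The strings of length at most $n$ in $L(H)\setminus L$ have weight at most $1/N$.*

Proof. Suppose not. Lemma 2 with $M=M'$ gives $x\in L(H)\setminus L$ with $|x|\le n$ and $K(x)=O(\ell)$. The constant does not depend on $a_2$. Fix a derivation of $x$ in $H$.

We walk down this derivation. At a node with label $(T,j)$ and yield $y$, we maintain a context $c$ with three properties.

1. If $T$ is a c-type then $c\in T$. If $T$ is an e-type then $c$ accepts all members of $T$.
2. $c$ does not accept $y$.
3. $c$ can be made as follows. Take a substring of $x$ containing this occurrence of $y$. Replace at most $r-j$ disjoint parts outside $y$ by expressions from $P_1$. Replace $y$ by the gap, and put the result in a context from $P_1$ or in the empty context.

At the root the empty context has these properties.

Such a $c$ is always a probe context of $T$. For a c-type this is immediate. For an e-type take $e\in T$. The sentence $c[e]$ consists of at most $2r+5$ substrings of $x$ and of sentences in $P_1$. By (∗) it is $t_2$-simple if $a_2$ is large enough. So $c$ is from $P_2$.

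The current node cannot be a leaf, since its lexical rule would have been refused. Let its children have types $T_1,T_2$ and yields $y_1,y_2$.

If some $T_i$ is a c-type with a member that does not accept $y_i$, move to that child and use that member as $c$. The child has level $r$, and all three properties hold.

Otherwise, for each child of c-type and each $c'\in T_i$, the string $c'[y_i]$ is a $t_2$-simple sentence. So $y_i$ is a probe expression of $T_i$. Recall that the rule $T\to T_1T_2$ passed its test. There are three cases.

*Neither child has an e-type.* Then $c[y_1y_2]\in L$, contrary to property 2.

*One child has an e-type*, say the second. Then $c[y_1e]\in L$ for all $e\in T_2$. Move to that child with the context $c[y_1\,\_\,]$. The level and the number of replacements are unchanged. The other order is symmetric.

*Both children have e-types.* By symmetry let the first have level $j-1$. We know that $c[e_1e_2]\in L$ for all $e_1\in T_1$ and $e_2\in T_2$.

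- If $c[y_1e_2]\in L$ for every $e_2\in T_2$, move to the second child with the context $c[y_1\,\_\,]$. No replacement is added.
- Otherwise choose $e_2\in T_2$ with $c[y_1e_2]\notin L$. Move to the first child with the context $c[\,\_\,e_2]$. One replacement is added, and the level drops by one.

So the walk can always continue. This is impossible in a finite tree. □

### 4.4 Shallowness is not necessary

**Corollary 1** *Let the target have size at most $N$, and let $n\le N$. Suppose that the pupil receives labelled examples, or that it receives text and $\mathbf m(L)\ge1/N$. Then error $2/N$ up to length $n$ can be reached with probability $1-1/N$:*

1. *in time $N^{O(1)}$ for deterministic finite automata, for c-deterministic grammars in Chomsky normal form, and for all grammars of substitutable languages;*
2. *in time $N^{O(1+\log n)}$ for congruential grammars, which include the NTS grammars.*

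Proof. In each case a separator is a single context or expression cut out of $w$. Its complexity given $w$ is $O(\log N)$, so $b$ is an absolute constant. We may increase $N$ polynomially where necessary.

For an automaton use the rules $A_q\to W_aA_{\delta(q,a)}$ and $W_a\to a$, together with $A_q\to a$ whenever $\delta(q,a)$ is final. A prefix $p$ leading to $q$ gives the c-separator $\{(p,\varepsilon)\}$ for $A_q$. The set $\{a\}$ is an e-separator for $W_a$. No node has two children marked e, so $r=0$.

In a c-deterministic grammar, every context in which $A$ is derived accepts exactly $L(A)$. Mark all non-terminals c. Again $r=0$.

In a substitutable language, two expressions that share one accepting context share all of them (Clark & Eyraud, 2007). Remove useless non-terminals, and let $\bar A$ be the syntactic congruence class containing $L(A)$. This is an interpretation, and each context in which $A$ is derived accepts exactly $\bar A$. So $r=0$.

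In a congruential grammar all expressions derived from one non-terminal have the same accepting contexts. Each of them therefore forms an e-separator. Merge the start symbols into a new one marked c, mark the rest e, and take $r=\lfloor\log n\rfloor$. □

### 4.5 Without membership queries the rank is essential

One might hope that a better algorithm could remove $r$ from the exponent, at least for shallow grammars. Under a standard assumption this is impossible.

Let $F$ be a family of keyed functions $\{0,1\}^\kappa\to\{0,1\}$, each computed by a branching program of size polynomial in $\kappa$. An oracle circuit *breaks* $F$ if it distinguishes a randomly keyed function from a random function with advantage at least $1/10$. The family is *pseudorandom* if circuits of any fixed polynomial size break it for only finitely many $\kappa$. Such families exist under the decisional Diffie–Hellman assumption against circuits (Naor & Reingold, 2004).

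**Theorem 1.2** *For each family $F$ with polynomial-size branching programs there is a constant $a$ with the following property. For all large $\kappa$ and all $1\le h\le\log\kappa$, there is a class of grammars whose size and sentence lengths are at most $N=\kappa^a$, such that:*

1. *The grammars are unambiguous, lexically unambiguous and congruential. They are $(b,h+2)$-separable for an absolute constant $b$, and their languages have $\mathbf m(L)\ge1/N$.*
2. *Every rule is used in a sentence of at most three words. The class can be learned exactly in time $N^{O(1)}$ with membership queries.*
3. *Suppose that an algorithm learns the class from labelled examples in time $T\le\kappa^h$, reaching $\operatorname{err}_N\le2/N$ with probability at least $2/3$. Its hypotheses may have any representation that can be evaluated in polynomial time. Then a circuit of size $(T\kappa)^{O(1)}$ breaks $F$.*

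If $F$ is pseudorandom, then for every fixed $r\ge3$, learning at rank $r$ takes time more than $N^{(r-2)/a}$. If $F$ also resists circuits of size $\kappa^{O(\log\kappa)}$, then congruential grammars take time $N^{\Omega(\log N)}$, matching Corollary 1. Text can be obtained from labelled examples at a cost of a factor $O(N)$, so the exponents have the same growth for text.

Repeating an input so that an automaton can compute on it goes back to Pitt & Warmuth, 1990. Making queries useless by a validity check goes back to Angluin & Kharitonov, 1995. Here each check is weak, and a pupil who can ask questions defeats the checks one at a time. A tree of majority votes forces a passive pupil to wait until $h+1$ checks are defeated at once.

Proof. By standard padding, the branching programs have $t\ge1$ steps and states $\{0,\dots,W-1\}$, where $t$ and $W\ge4$ are fixed polynomials in $\kappa$. They start in state 0. Each step reads an input position that does not depend on the key. The last step always ends in state 0 or 1, which is the output. Let $q$ be the least prime that is at least $\kappa$.

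**The shape of the derivations.** Take a complete ternary tree of height $h$ and hang a path of $t$ further vertices below each leaf. Call the result the *skeleton*. Number the vertices of each path from 0 at the bottom to $t$ at the original leaf, which we call its *head*. Every vertex of the skeleton owns a *block* of $\kappa$ positions.

We turn the skeleton into a binary tree, the *shape*, whose leaves are the positions. For a vertex $v$, join the positions of its block from left to right. Then attach the trees of its children on the right, one at a time. Call the resulting node $\operatorname{top}(v)$. I use 'vertex' for the skeleton and 'node' for the shape.

For each position there are two *ordinary words*, standing for the bits 0 and 1. The intended sentences spell the same $z\in\{0,1\}^\kappa$ in every block.

**Controls.** Each node computes a *control* in $\{0,\dots,W-1\}$.

- An ordinary word in path vertex $i\ge1$, at the position read by step $i$, has its bit as control. All other ordinary words have control 0.
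- For path vertex $v$ with number $i\ge1$, the node $\operatorname{top}(v)$ executes step $i$. The old state is the control of the child's tree, and the input bit is the control of the block modulo 2.
- For a ternary vertex $v$, the node $\operatorname{top}(v)$ has control 1 if its two incoming controls sum to at least 2, and 0 otherwise.
- All other nodes add their incoming controls modulo $W$.

Only the second item depends on the key. A ternary vertex whose block consists of ordinary words takes the majority of three bits supplied by its children.

**Tests.** Each edge $e=(u,v)$ of the skeleton has a *test*, given by a secret vector $\alpha_e\in\mathbb F_q^\kappa$. A bit $z_i$ at position $i$ contributes $\alpha_{e,i}z_i$ in block $u$, and $-\alpha_{e,i}z_i$ in block $v$. The test *closes* at the lowest node covering both blocks, and it passes if the total there is zero. It is *open* at each lower node that covers a position of either block. At most four tests are open at any node.

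A *state* of a node consists of a control and a partial sum for each open test. There are at most $Wq^4$ states per node.

**The grammar.** There is a non-terminal $(\nu,\gamma)$ for every node $\nu$ and every state $\gamma$ of it. Ordinary words get the states just described. At an inner node there is one rule for each pair of child states that passes the test closing there, if any. The parent state is found by computing the control and adding the partial sums.

For every pair $(\nu,\gamma)$ we also add a *special word* $\langle\nu,\gamma\rangle$, with the rule
$$(\nu,\gamma+\rho_\nu)\to\langle\nu,\gamma\rangle .$$
The secret vector $\rho_\nu$ shifts the partial sums and leaves the control unchanged.

Finally we add *markers* $\#_\nu$, one for each node, and a marker $\star$. Each has its own non-terminal. The start symbol produces $\#_\nu$ followed by any $(\nu,\gamma)$. It also produces $\star$ followed by the root in the state with control 1.

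The class consists of these grammars for all keys and all choices of $\alpha$ and $\rho$. The words are numbered in a fixed way computable from $\kappa$ and $h$. Since $3^h\le\kappa^2$, grammar size and sentence length are polynomial in $\kappa$.

**Proof of 1.** Each word other than a marker names a node. Call a string *well-formed* if it is a marker followed by words whose nodes tile, in order, the node of that marker. The node of $\star$ is the root. All sentences are well-formed. The *parse* of a well-formed string is the subtree of the shape at the marker's node, cut off at its words.

States are computed deterministically along the parse, so the grammar is unambiguous. Each word has one lexical rule. Wherever an expression derived from $(\nu,\gamma)$ occurs in a sentence, it is the yield of node $\nu$ and gives it state $\gamma$. So all such expressions are interchangeable. Whole sentences are accepted only by the empty context. The grammar is therefore congruential, and separators are obtained as in Corollary 1.

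A block has Strahler number 1 and a path has Strahler number 2. Each ternary level adds one, so the rank is at most $h+2$. A two-word sentence has complexity $O(\log\kappa)$, so $\mathbf m(L)\ge1/N$ if $a$ is large enough.

**Proof of 2.** A binary rule at $\nu$ is used in a sentence consisting of $\#_\nu$ and two special words. Every other rule is used in a two-word sentence.

An expression tiling $\nu$ either fails a test, in which case no context accepts it, or is interchangeable with a special word of $\nu$. The context $\#_\nu\,\_$ tells which case holds.

With queries we build, from the root downwards, a list $C_\nu$ of contexts that distinguishes all non-interchangeable special words of $\nu$. At the root use its two markers. At any other node use $\#_\nu\,\_$, together with all contexts obtained from the parent's list by placing a special word of the sibling beside the gap.

To see that these suffice, note that any other distinguishing context contains an expression tiling the sibling. This can be replaced by a special word. The two resulting expressions at the parent are not interchangeable, so the parent's list distinguishes them.

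Keep $\#_\nu\,\_$ and one context for each distinguished pair, so that the lists stay polynomial in size. Further queries in $C_\nu$ now classify every ordinary word and every pair of special words of the children of $\nu$. Each either fails a test or is matched to an interchangeable special word. These matches, with the answers for the markers, give a grammar for $L$.

**Proof of 3.** Choose all coordinates of $\alpha$ and $\rho$ independently and uniformly. Fix a well-formed string.

A test is *active* if it closes at an inner node of the parse. An active test is *honest* if both its blocks consist of ordinary words and spell the same bit string. Otherwise it is *dishonest*.

The total of a dishonest test is uniform in $\mathbb F_q$. If a special word covers a position of either block, the test is open at that word and the total contains a coordinate of $\rho$. If not, the total is $\langle\alpha_e,z-z'\rangle$ with $z\ne z'$. Different tests use disjoint random coordinates. So a string with $d$ dishonest tests passes all its tests with probability $q^{-d}$.

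The tests can be evaluated without the key. This settles the labels of all strings except the well-formed $\star$-strings that pass their tests.

In a well-formed $\star$-string, call a vertex *clean* if all blocks in its subtree consist of ordinary words and spell the same string $z$. A clean head or clean ternary vertex has control $F(z)$ at its top node. We use the following observation.

> (∗∗) If the block of $v$ consists of ordinary words and no test in the subtree of $v$ is dishonest, then $v$ is clean.

Indeed, all nodes above that block are inner nodes of the parse. So the tests between $v$ and its children are active, and hence honest. Now apply induction to the children.

Given an oracle for $F$, we evaluate the string as follows. If the top node of a head is an inner node of the parse, give it the set of possible controls $\{F(z)\}$ if the head is clean, and $\{0,1\}$ otherwise. Words have known controls. Propagate these sets upwards through the nodes outside the paths, whose operations do not depend on the key. Call a head or ternary vertex *undetermined* if its top node gets more than one value. If the root is not undetermined, we know the label.

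*Claim.* An undetermined vertex at height $j$ in the ternary tree has at least $j+1$ dishonest tests in its subtree.

Let $v$ be undetermined. Then $\operatorname{top}(v)$ is an inner node of the parse, so the test between $v$ and its last child is active.

Suppose $j=0$ and no test in the subtree is dishonest. Then the block of $v$ consists of ordinary words, and $v$ is clean by (∗∗). This is a contradiction.

Suppose $j>0$. Some child $v'$ is undetermined, and by induction its subtree has at least $j$ dishonest tests. Assume that the subtree of $v$ has no others. Then the test with the last child is honest, so the block of $v$ consists of ordinary words and spells some $z$. All three tests with the children are therefore active and honest. By (∗∗) the two children other than $v'$ are clean, and both have control $F(z)$. They outvote either value of $v'$, so $v$ is determined. This contradiction proves the claim.

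Whether the root is undetermined does not depend on $\alpha$ or $\rho$. Hence, for every fixed string and key, our evaluation finds the correct label except with probability at most $q^{-h-1}$.

We now build a distinguisher. It chooses $\alpha$ and $\rho$ and draws $T$ strings in proportion to **m**. It labels them with its oracle as above, answering 'no' when the label is unknown, and runs the learner. It then chooses a uniform $z\in\{0,1\}^\kappa$ and forms the $\star$-string $w_z$ that spells $z$ in every block. It accepts if the hypothesis on $w_z$ agrees with the oracle on $z$.

Suppose the oracle is a keyed function. The examples are independent of $\alpha$ and $\rho$, so all labels are correct except with probability $Tq^{-h-1}\le1/\kappa$. We have $w_z\in L$ exactly when $F(z)=1$. Also $K(w_z)\le\kappa+O(\log\kappa)$, with a constant independent of $a$. For large enough $a$, a hypothesis with error at most $2/N$ is therefore correct on at least 99% of the strings $w_z$. For large $\kappa$ the distinguisher accepts with probability at least $0.99(2/3-1/\kappa)>0.65$.

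Suppose the oracle is a random function. Labelling uses at most $T3^h$ oracle values. So the distinguisher accepts with probability at most $1/2+T3^h2^{-\kappa}<0.51$.

All random choices of the distinguisher, including the examples, are independent of its oracle. By averaging we can fix them and keep the advantage. For each example we store only the part that the learner has time to read, and its parse if it is well-formed. This gives a circuit of size $(T\kappa)^{O(1)}$ that breaks $F$. □

By part 2 these grammars are shallow in the sense used for EMILE: each rule has an example of logarithmic complexity, and queries recover the language in polynomial time. So, if $F$ is pseudorandom, Adriaans' suggestions that separability and queries can be dropped cannot be combined. The difficulty is that the contexts which distinguish two types can be complex even when every rule has a simple example.

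### 4.6 Problems of this approach

- The result is approximate and concerns a given length bound. Exact learning is impossible in this generality. Adding one long incompressible sentence to a finite language changes it without noticeably changing a sample of polynomial size.
- Theorem 1.1 does not cover all context-free grammars. It needs separators that are simple given a sentence, and for text it needs $\mathbf m(L)\ge1/N$.
- The teacher must sample according to **m**, which is not computable. Other simple distributions may be used to test the pupil, but nothing is claimed about training on them.
- The lower bound rests on a cryptographic assumption. The two exponents agree only up to a constant factor, and the constants in the algorithm are large.

## 5 Conclusion

For approximate learning under **m**, shallowness need not be assumed, because any substantial disagreement between two small grammars already shows on a simple string. The remaining work is to trace that disagreement to a rule. Characteristic contexts allow this at polynomial cost. With characteristic expressions, each unit of Strahler number costs another polynomial factor, and under the stated assumption this cost cannot be avoided without queries.

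Some questions remain open:

- How many rounds of queries are needed to learn grammars of rank $r$ in polynomial time?
- Does the lower bound follow from one-way functions alone?
- What is the rank of realistic grammars, once the categories with good diagnostic contexts are marked c?
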